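# A necessary and sufficient entropy condition in the Donsker theorem for random discrete measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathcal F$ be a countable class of functions with square integrable envelope, and let $(Y_i)$ be i.i.d. with fixed law $P$. We determine when the processes $\sum_i\beta_{i,n}(\delta_{Y_i}-P)$ converge in $\ell^\infty(\mathcal F)$ to the Brownian bridge, for infinitesimal weights of unit Euclidean norm that are independent of the sample. To each data-dependent choice of a function in $\mathcal F$ we attach a sequence $J_m$, which measures the entropy of its first $m$ sample values. For given weights, convergence holds if and only if $\mathcal F$ is pregaussian and a linear pairing of the ordered weights with these sequences tends to zero uniformly. It holds for all weights if and only if $\mathcal F$ is pregaussian and $\sum_m(J_m/m)^2$ converges uniformly. We give applications to the empirical process, to multipliers with only two moments, and to normalized completely random measures.

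**MSC 2010 subject classifications:** 60F17, 60G57, 60B12.

**Keywords and phrases:** Empirical processes, random measures, generic chaining, multiplier central limit theorem.

**Contents**

1. Introduction
2. Main results
3. Some applications of Theorems 1, 2 and 3
4. Proofs

## 1. Introduction

Varron (2014) showed that a finite uniform entropy integral gives a Donsker theorem for a large family of random discrete measures. The weights of these measures only have to be normalized in $\ell^2$ and uniformly small, so they may be spread over arbitrarily many orders of magnitude. We ask which property of the indexing class is really responsible for such a theorem. We answer this both for a given sequence of weights and for all sequences at once.

Throughout, $\mathbf Y=(Y_i)_{i\ge1}$ is i.i.d. with law $P$ on $(\mathfrak X,\mathcal X)$. The class $\mathcal F$ is a countable set of measurable functions whose envelope $F:=\sup_{f\in\mathcal F}|f|$ satisfies $PF^2<\infty$. For $\boldsymbol p\in\ell^1$, put
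$$G_{\boldsymbol p}(f):=\sum_{i\ge1}p_i\big(f(Y_i)-Pf\big),\qquad f\in\mathcal F .$$
A sequence $(\boldsymbol\beta_n)$ of random elements of $\ell^1$ is *admissible* if each $\boldsymbol\beta_n$ is independent of $\mathbf Y$ and
$$\|\boldsymbol\beta_n\|_2=1,\qquad \|\boldsymbol\beta_n\|_\infty\to_{\mathbb P}0 .$$
The weights may have either sign. We write $G_n:=G_{\boldsymbol\beta_n}$, and $\mathbb G_P$ for the $P$-Brownian bridge. The class is *pregaussian* if $\mathbb G_P$ has a tight version in $\ell^\infty(\mathcal F)$, and convergence to $\mathbb G_P$ always refers to that version.

A *selection* is a random element $\hat f$ of a finite subset of $\mathcal F$, whose dependence on $\mathbf Y$ is arbitrary. Let $Z$ be an $\mathbb R^m$-valued measurable function of $(\hat f,\mathbf Y)$. For $s>0$, define
$$R(Z,s):=\inf_X\Big\{H(X\mid\mathbf Y)+\mathbb E\,\#\{i\le m:\ |Z_i-X_i|>s\}\Big\},\qquad J(Z):=\int_0^\infty R(Z,s)\,ds. \tag{1}$$
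The infimum is over all $\mathbb R^m$-valued measurable functions $X$ of $(\hat f,\mathbf Y)$, which we call *descriptions*. The symbol $H$ denotes Shannon entropy, with natural logarithms. Thus $R(Z,s)$ is the cost of transmitting $Z$, up to an error $s$ in each coordinate, to someone who knows the sample, when any coordinate may be skipped at unit cost.

The *entropy profile* of $\hat f$ is the sequence
$$J_0(\hat f):=0,\qquad J_m(\hat f):=J\big((\hat f(Y_1),\dots,\hat f(Y_m))\big),\quad m\ge1 .$$
It involves neither the weights nor the $L^2$ geometry of $\mathcal F$. For a class of sets, $J_m(\hat f)\le\mathbb E\log\Delta_m$, where $\Delta_m$ is the number of traces of the class on $Y_1,\dots,Y_m$.

Let $p_1^*\ge p_2^*\ge\cdots$ be the decreasing rearrangement of $(|p_i|)$, and set
$$\mathcal J(\boldsymbol p):=\sup_{\hat f}\sum_{m\ge1}(p_m^*-p_{m+1}^*)J_m(\hat f)=\sup_{\hat f}\int_0^\infty J_{\#\{i:\,|p_i|>t\}}(\hat f)\,dt. \tag{2}$$
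By Lemma 4.1 below, $0\le J_m-J_{m-1}\le PF$. Summation by parts then shows that $\mathcal J$ is positively homogeneous, nondecreasing in each $p_m^*$, and Lipschitz on $\ell^1$.

Finally, let $(\epsilon_i)$ be a Rademacher sequence independent of $\mathbf Y$, and let $W$ be the isonormal Gaussian process on $L^2(P)$. We put
$$S(\boldsymbol p):=\mathbb E\sup_{f\in\mathcal F}\sum_{i\ge1}\epsilon_ip_if(Y_i),\qquad w(\mathcal F):=\mathbb E\sup_{f\in\mathcal F}W(f).$$
We write $S(\boldsymbol p,\mathcal G)$ and $\mathcal J(\boldsymbol p,\mathcal G)$ when another class $\mathcal G$ replaces $\mathcal F$. The letter $L$ denotes a universal constant, which may change at each occurrence.

## 2. Main results

The first result says that, up to the Gaussian term, $\mathcal J$ gives the exact size of the weighted process.

**Theorem 1.** *For every $\boldsymbol p\in\ell^1$,*
$$S(\boldsymbol p)\le L\big(\mathcal J(\boldsymbol p)+w(\mathcal F)\|\boldsymbol p\|_2\big)\qquad\text{and}\qquad \mathcal J(\boldsymbol p)\le L\big(S(\boldsymbol p)+w(\mathcal F)\|\boldsymbol p\|_2\big).$$

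The second is the Donsker theorem for a given sequence of weights.

**Theorem 2.** *Let $(\boldsymbol\beta_n)$ be admissible. Then $G_n\to_{\mathcal L}\mathbb G_P$ in $\ell^\infty(\mathcal F)$ if and only if $\mathcal F$ is pregaussian and $\mathcal J(\boldsymbol\beta_n)\to_{\mathbb P}0$.*

We call $\mathcal F$ *Donsker under all weights* if this convergence holds for every admissible sequence. Put
$$\Lambda_N:=\sup_{\hat f}\sum_{m\ge N}\Big(\frac{J_m(\hat f)}{m}\Big)^2 .$$

**Theorem 3.** *The class $\mathcal F$ is Donsker under all weights if and only if it is pregaussian and $\Lambda_N\to0$ as $N\to\infty$.*

**Remark 2.1.** Write $\bar J_m:=\sup_{\hat f}J_m(\hat f)$. With equal weights, Theorem 2 says that a pregaussian class is Donsker exactly when $\bar J_m=o(\sqrt m)$. The ordinary Donsker property therefore asks that the sequences $(2^{-j/2}J_{2^j}(\hat f))_j$ have uniformly small tails in $c_0$. Theorem 3 asks for the same in $\ell^2$.

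In particular, a pregaussian class with $\sum_m(\bar J_m/m)^2<\infty$ is Donsker under all weights. This simpler condition is not necessary: §3.4 shows that the order of magnitude of $\bar J_m$ does not decide the question.

**Remark 2.2.** The closest earlier results are the following.

1. Varron (2014) gives a sufficient condition in terms of uniform entropy. Varron (2016) gives one in terms of bracketing, with a further restriction on the weights when the class is unbounded. Both papers allow the law of the observations to depend on $n$ and on the weights, which we do not. For a fixed law and a countable class, Theorem 2 replaces their conditions by a necessary and sufficient one.

2. Multiplier inequalities bound $S(\boldsymbol p)$ from above in terms of unweighted processes; see Van der Vaart and Wellner (1996, §2.9), and Han and Wellner (2019) for a sharper form. Their optimality is known in a worst-case sense. For instance, Ledoux and Talagrand (1986) showed that the $L_{2,1}$ condition on i.i.d. multipliers cannot be weakened for all Donsker classes at once. Theorem 1 is two-sided for each class and each vector of weights.

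3. For equal weights, a class of sets is Donsker if and only if it is pregaussian and $\log\Delta_n=o_{\mathbb P}(\sqrt n)$ (Giné and Zinn (1984), Talagrand (1988)). For functions, Talagrand (1987) characterized the Donsker property by splitting the trace of the class into a part controlled in $\ell^2$ and a part controlled in $\ell^1$. The decomposition theorem of Bednorz and Martynek (2022) is a nonasymptotic statement of this kind. Such a splitting depends on the weights, whereas a single family of profiles serves for all weights in (2).

**Remark 2.3.** Several ingredients of the proofs are borrowed.

- Truncating the links of a Gaussian chain comes from Talagrand (1987, 2021) and Mendelson and Zinn (2006).
- Working with the law of a maximizer goes back to Fernique (1975).
- Inequality (6) is of the type used by Russo and Zou (2016). For information-theoretic forms of chaining, see Asadi et al. (2018) and Liu (2025).
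- Lemma 4.3 is an elementary case of the duality for monotone functions of Sawyer (1990).

Two points are specific to our argument. The truncation levels depend on the rank of an observation instead of its weight. The remainder is then bounded by (1) together with a fraction of itself.

Applications are given in §3, each with its proof. The three theorems, and the lemmas quoted in §3, are proved in §4.

## 3. Some applications of Theorems 1, 2 and 3

We shall twice use the following consequence of Chernoff's bound. If, for each $i$ in a set of positive integers, $N_i$ is binomial or Poisson with mean $8i$, then
$$\mathbb P(N_i\ge i\text{ for all }i)\ge1-\sum_{i\ge1}e^{-3i}>\tfrac12 . \tag{3}$$

### 3.1. The empirical process

A sequence of partitions $(\mathcal A_k)_{k\ge0}$ of a finite set $T$ is a *chain* if it is increasing, $\mathcal A_0=\{T\}$ and $\#\mathcal A_k\le2^{2^k}$. Write $A_k(t)$ for the cell containing $t$. For a semimetric $d$, Talagrand's functional is
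$$\gamma_1(T,d):=\inf_{\text{chains}}\ \max_{t\in T}\sum_{k\ge0}2^k\operatorname{diam}_dA_k(t).$$
Let $\|f\|_{\infty,n}:=\max_{i\le n}|f(Y_i)|$. Let $\Gamma_n$ be the supremum of $\mathbb E\gamma_1(\mathcal G,\|\cdot\|_{\infty,n})$ over finite $\mathcal G\subset\mathcal F$.

**Corollary 1.** *We have $\bar J_n\le4\Gamma_n$, and hence*
$$\mathbb E\sup_{f\in\mathcal F}\frac1{\sqrt n}\sum_{i\le n}\epsilon_if(Y_i)\le L\Big(w(\mathcal F)+\frac{\Gamma_n}{\sqrt n}\Big). \tag{4}$$
*Moreover, $\mathcal F$ is Donsker if and only if it is pregaussian and $\Gamma_n=o(\sqrt n)$.*

**Remark 3.1.** The classical combination of chaining with Bernstein's inequality gives (4) with the supremum norm over the whole of $\mathfrak X$. Here only the sample points are used, and the resulting condition becomes necessary. For sets, $\Gamma_n$ is of order $\mathbb E\log\Delta_n$. Corollary 1 thus extends the criterion of Giné, Zinn and Talagrand, in its expectation form, to functions.

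*Proof of Corollary 1.* Let $\hat f$ take its values in a finite class $\mathcal G$. Given $\mathbf Y$, choose an optimal chain of $\mathcal G$. If $s\ge\operatorname{diam}\mathcal G$, describe $\hat f$ by a fixed element of $\mathcal G$. Otherwise, describe it by a representative of $A_k(\hat f)$, where $k\ge1$ is the first index for which this cell has diameter at most $s$.

By Lemma 4.1(iv), the cost is at most the expectation of $2^{k+1}\mathbb 1_{\{s<\operatorname{diam}\mathcal G\}}$. The integral in $s$ of this variable is at most $\sum_{k\ge1}2^{k+1}\operatorname{diam}A_{k-1}(\hat f)$. Hence $\bar J_n\le4\Gamma_n$. Theorems 1 and 2 now give (4) and the sufficiency.

Conversely, let $\mathcal F$ be Donsker, and let $(\eta_i)$ be independent symmetric exponential variables, independent of $\mathbf Y$. By Talagrand (1994), every finite $T\subset\mathbb R^n$ satisfies
$$\gamma_1(T,\|\cdot\|_\infty)\le L\,\mathbb E\max_{t\in T}\sum_i\eta_it_i .$$
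Put $\mathcal F_\delta:=\{f-g:\ f,g\in\mathcal F,\ \|f-g\|_{P,2}\le\delta\}$. Write each $f\in\mathcal F$ as an element of a finite $\delta$-net plus an element of $\mathcal F_\delta$. Intersecting two chains shows that $\gamma_1$ is subadditive up to a universal factor. Therefore, for a finite constant $C_\delta$,
$$\Gamma_n\le C_\delta\,\mathbb E\max_{i\le n}F(Y_i)+L\,\mathbb E\sup_{h\in\mathcal F_\delta}\sum_{i\le n}\eta_ih(Y_i).$$
Divide by $\sqrt n$, and let $n\to\infty$ and then $\delta\to0$. The first term vanishes because $PF^2<\infty$. The second vanishes by the multiplier inequality and the Donsker property (Van der Vaart and Wellner (1996, Lemmas 2.9.1 and 2.3.11)). □

### 3.2. Multipliers with only two moments

Let $(\xi_i)$ be i.i.d. and independent of $\mathbf Y$, with $\mathbb E\xi_1^2=1$. Put $\boldsymbol\xi_n:=n^{-1/2}(\xi_1,\dots,\xi_n,0,\dots)$. Since $\|\boldsymbol\xi_n\|_2\to_{\mathbb P}1$ and $\|\boldsymbol\xi_n\|_\infty\to_{\mathbb P}0$, Theorem 2 shows that
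$$\frac1{\sqrt n}\sum_{i\le n}\xi_i(\delta_{Y_i}-P)\to_{\mathcal L}\mathbb G_P \tag{5}$$
if and only if $\mathcal F$ is pregaussian and $\mathcal J(\boldsymbol\xi_n)\to_{\mathbb P}0$. We can now identify the classes for which the $L_{2,1}$ condition is superfluous.

**Corollary 2.** *The convergence (5) holds for every law of $\xi_1$ with $\mathbb E\xi_1^2=1$ if and only if $\mathcal F$ is Donsker and $\Lambda_1<\infty$.*

*Proof.* Suppose that $\mathcal F$ is Donsker and $\Lambda_1<\infty$. Split the integral in (2) at $t=M/\sqrt n$, and apply Lemma 4.3(i) to the upper part. This gives
$$\mathcal J(\boldsymbol\xi_n)\le\frac{M\bar J_n}{\sqrt n}+4\sqrt{\Lambda_1}\Big(\frac1n\sum_{i\le n}(|\xi_i|-M)_+^2\Big)^{1/2}.$$
Letting $n\to\infty$ and then $M\to\infty$ proves (5).

For the converse, the choice $\xi_1=1$ shows that $\mathcal F$ is Donsker. Suppose that $\Lambda_1=\infty$. By Lemma 4.3(ii), there are nonnegative, nonincreasing, finitely supported sequences $\boldsymbol p^l$, $l\ge1$, with $\|\boldsymbol p^l\|_2\le2^{-l}$ and $\mathcal J(\boldsymbol p^l)\ge1$. Choose $n_l\to\infty$, with $n_l$ at least eight times the size of the support of $\boldsymbol p^l$. For independent uniform variables $U_j$ on $(0,1)$, set
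$$\xi_j:=\sum_{l\ge1}\sqrt{n_l}\;p^l_{\lceil n_lU_j/8\rceil}.$$
The $l$-th term has second moment at most $8\cdot4^{-l}$, so $0<\mathbb E\xi_1^2<\infty$.

If $U_j\le8i/n_l$, then $\xi_j\ge\sqrt{n_l}\,p_i^l$. By (3), the decreasing rearrangement of $\boldsymbol\xi_{n_l}$ dominates $\boldsymbol p^l$ with probability at least $1/2$. On that event $\mathcal J(\boldsymbol\xi_{n_l})\ge1$. Hence (5) fails for the normalized version of $\xi_1$. □

### 3.3. Normalized homogeneous completely random measures

Let $\rho_n$ be infinite measures on $(0,\infty)$ with finite moments $M_{r,n}:=\int s^r\,d\rho_n(s)$ for $r=1,2,4$. Let $\boldsymbol s_n=(s_{i,n})$ list the points of a Poisson process with intensity $\rho_n$, independent of $\mathbf Y$. Then
$$Pr_n:=\|\boldsymbol s_n\|_1^{-1}\sum_is_{i,n}\delta_{Y_i}$$
is a normalized homogeneous completely random measure with base probability $P$. Put $K_n:=M_{1,n}/\sqrt{M_{2,n}}$.

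Varron (2014, Corollary 2) proved that $K_n(Pr_n-P)\to_{\mathcal L}\mathbb G_P$ under the uniform entropy condition, provided that $K_n\to\infty$ and $M_{4,n}=o(M_{2,n}^2)$. Theorem 3 gives the exact range of validity of this statement.

**Corollary 3.** *The convergence $K_n(Pr_n-P)\to_{\mathcal L}\mathbb G_P$ holds for all sequences $(\rho_n)$ with $K_n\to\infty$ and $M_{4,n}=o(M_{2,n}^2)$ if and only if $\mathcal F$ is pregaussian and $\Lambda_N\to0$.*

*Proof.* The mean and variance formulas for Poisson sums give
$$\|\boldsymbol s_n\|_1\sim_{\mathbb P}M_{1,n},\qquad\|\boldsymbol s_n\|_2^2\sim_{\mathbb P}M_{2,n},\qquad\|\boldsymbol s_n\|_4^4=o_{\mathbb P}(M_{2,n}^2).$$
Hence $\boldsymbol\beta_n:=\boldsymbol s_n/\|\boldsymbol s_n\|_2$ is admissible and $K_n(Pr_n-P)=(1+o_{\mathbb P}(1))G_n$. Sufficiency follows from Theorem 3.

For necessity, let $(\boldsymbol p_n)$ be any deterministic admissible sequence, which we may take nonnegative and nonincreasing. Set
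$$\rho_n:=8\sum_{i:\,p_{i,n}>0}\delta_{p_{i,n}}+\rho_n',$$
where $\rho'_n$ is an infinite measure on $(0,1]$ with $\int s\,d\rho_n'\to0$. Then $M_{2,n}\to8$, $M_{4,n}\to0$ and $M_{1,n}\ge8/\|\boldsymbol p_n\|_\infty\to\infty$.

By Theorem 2, $\mathcal F$ is pregaussian and $\mathcal J(\boldsymbol s_n)\to_{\mathbb P}0$. By (3), $\mathcal J(\boldsymbol s_n)\ge\mathcal J(\boldsymbol p_n)$ with probability at least $1/2$. Thus $\mathcal J(\boldsymbol p_n)\to0$. As shown in the proof of Theorem 3, this convergence for all such $(\boldsymbol p_n)$ implies $\Lambda_N\to0$. □

### 3.4. Two Donsker classes with the same order of entropy

For $j\ge1$, let $d_j:=\lceil2^j/\sqrt j\,\rceil$. Let the $B_j$ be disjoint sets, each consisting of $16^j$ points of equal mass, with $P(B_j)=d_j4^{-j}$. One further point carries the remaining mass.

Let $\mathcal C$ be the class of finite subsets of $\bigcup_jB_j$ that have at most $d_j$ points in each $B_j$. Let $\mathcal C'\subset\mathcal C$ consist of those sets that lie in a single $B_j$.

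**Proposition 3.1.** *Both classes are Donsker. For both, $\bar J_m$ and $\mathbb E\log\Delta_m$ are of order $\sqrt{m/\log m}$. The class $\mathcal C'$ is Donsker under all weights, whereas $\Lambda_1=\infty$ for $\mathcal C$. In particular, the convergence statements of Theorem 3 and of Corollaries 2 and 3 fail for $\mathcal C$.*

*Proof.* Both classes are pregaussian, because
$$\sum_jd_j\,\mathbb E\max_{x\in B_j}|W(\mathbb 1_{\{x\}})|\le L\sum_j\sqrt j\,2^{-j}<\infty$$
makes $W$ a uniform limit of finite-dimensional processes.

*Upper bounds.* Fix $m=4^k$. Let $n_j$ count the indices $i\le m$ with $Y_i\in B_j$, and let $T_j$ count the traces of the subsets of $B_j$ with at most $d_j$ points. With $x_j:=\min(1,4^{j-k})$,
$$\log T_j\le\log\sum_{l\le d_j}\binom{n_j}{l}\le d_j\log(1/x_j)+x_jn_j .$$
Put $e_j:=d_j2^{-j}$ and $b_l:=(1+2|l|)2^{-|l|}$. The last expression has mean at most $2^ke_jb_{j-k}$. Summing over $j$ gives $\bar J_m\le\mathbb E\log\Delta_m\le L2^k/\sqrt k$. Hence both classes are Donsker.

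Now take a selection $\hat C$ in $\mathcal C'$, lying in the block $B_{\hat\jmath}$, and put $q_j:=\mathbb P(\hat\jmath=j)$. Its trace is described by naming the occupied block that it meets, if any, and then the trace within that block. Also,
$$\mathbb E\max_jx_j|n_j-\mathbb En_j|\le\Big(\sum_jd_j4^{-|j-k|}\Big)^{1/2}\le L2^{k/2}.$$
It follows that
$$J_{4^k}(\hat C)\le\log(4^k+1)+\mathbb E\log T_{\hat\jmath}\le L2^{k/2}+2^k\sum_jq_je_jb_{j-k}.$$
By Jensen's inequality,
$$\sum_{k\ge K}4^{-k}J_{4^k}(\hat C)^2\le L2^{-K}+2\sup_j\Big(e_j^2\sum_{k\ge K}b_{j-k}^2\Big).$$
The right side tends to $0$ because $e_j\to0$. Since profiles are nondecreasing, $\Lambda_N\to0$ for $\mathcal C'$.

*Lower bounds.* Let $V_k$ be the number of distinct points of $B_k$ among $Y_1,\dots,Y_{4^k}$. Then $\mathbb EV_k\ge d_k/2$ and $\mathbb EV_k^2\le2d_k^2$. The inequality $\min(d,v)\ge v/2-v^2/(16d)$ gives $\mathbb E\min(d_k,V_k)\ge d_k/8$.

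Let $I_k$ index the first occurrences of the first $\min(d_k,V_k)$ of these points. Consider the selection
$$\hat C:=\{Y_i:\ i\in I_1\cup\dots\cup I_K,\ \epsilon_i=1\}\in\mathcal C .$$
For $k\le K$, apply Lemmas 4.1(iii) and 4.2 to the vector $(\mathbb 1_{\hat C}(Y_i)\mathbb 1_{\{i\in I_k\}})_{i\le4^k}$. This yields
$$144\,J_{4^k}(\hat C)\ge\tfrac38\,\mathbb E\#I_k\ge\tfrac3{64}d_k .$$
Hence $\Lambda_1\ge L^{-1}\sum_{k\le K}1/k$ for every $K$. Using one block at a time gives $\bar J_{4^k}\ge d_k/L$ for $\mathcal C'$ as well. □

## 4. Proofs

We begin with three lemmas. In the first two, all vectors are measurable functions of $(\hat f,\mathbf Y)$, for a given selection $\hat f$.

**Lemma 4.1.**

*(i) We have $J(Z)\le\mathbb E\|Z\|_1$ and $0\le J_m(\hat f)-J_{m-1}(\hat f)\le PF$.*

*(ii) We have $J(Z+Z')\le2J(Z)+2J(Z')$.*

*(iii) Applying to each coordinate of $Z$ a $1$-Lipschitz map, which may depend measurably on $\mathbf Y$, does not increase $J(Z)$.*

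*(iv) Suppose that each value of a discrete random variable has a level $k\ge1$, with at most $2^{2^k}$ values at level $k$. Then the entropy of the variable is at most $\mathbb E2^{k+1}$.*

*Proof.* For (i), use the description $X=0$. For the second assertion of (i), delete the last coordinate of a description, or append a zero to it. Adding descriptions gives $R(Z+Z',2s)\le R(Z,s)+R(Z',s)$, which proves (ii). For (iii), apply the same maps to the description. Assertion (iv) is Gibbs' inequality, since $\sum_{k\ge1}2^{2^k}e^{-2^{k+1}}\le1$. □

In the next lemma, $\hat f$ may depend on the signs $(\epsilon_i)$, although the entropy in (1) is still conditional on $\mathbf Y$ alone.

**Lemma 4.2.** *If $Z$ is integrable and has nonnegative coordinates, then*
$$\mathbb E\sum_{i\le m}\epsilon_iZ_i\le\frac14\,\mathbb E\sum_{i\le m}Z_i+144\,J(Z).$$

*Proof.* Put $\lambda:=1/12$. Let $A$ be a random subset of $\{1,\dots,m\}$, with conditional probability mass function $q(\cdot\mid\mathbf Y)$. Since the signs are independent of $\mathbf Y$,
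$$\mathbb E\Big[q(A\mid\mathbf Y)\,e^{\lambda\sum_{i\in A}\epsilon_i-\lambda^2\#A/2}\Big]\le\mathbb E\sum_aq(a\mid\mathbf Y)\,e^{\lambda\sum_{i\in a}\epsilon_i-\lambda^2\#a/2}\le1 .$$
Jensen's inequality then gives
$$\mathbb E\sum_{i\in A}\epsilon_i\le\frac\lambda2\,\mathbb E\#A+\frac1\lambda H(A\mid\mathbf Y). \tag{6}$$

Fix $t>0$ and a description $X$. Set $A:=\{i:X_i>t\}$, $B_t:=\{i:Z_i>t\}$ and $\nu(t):=\#\{i:|Z_i-t|\le\lambda t\}$. Then
$$\#(A\triangle B_t)\le\nu(t)+\#\{i:|Z_i-X_i|>\lambda t\}.$$
Apply (6), use $H(A\mid\mathbf Y)\le H(X\mid\mathbf Y)$, and take the infimum over $X$. We obtain
$$\mathbb E\sum_{i\in B_t}\epsilon_i\le\frac\lambda2\,\mathbb E\#B_t+\Big(1+\frac\lambda2\Big)\mathbb E\nu(t)+\frac1\lambda R(Z,\lambda t).$$
Now integrate over $t>0$. We have $\int\#B_t\,dt=\sum_iZ_i$ and $\int\nu(t)\,dt=\frac{2\lambda}{1-\lambda^2}\sum_iZ_i$. The result follows because $\frac\lambda2+(1+\frac\lambda2)\frac{2\lambda}{1-\lambda^2}<\frac14$. □

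For a nonnegative nonincreasing $\boldsymbol p\in\ell^1$, write $\alpha_m:=p_m-p_{m+1}$, so that $p_i=\sum_{m\ge i}\alpha_m$.

**Lemma 4.3.** *Let $(x_m)$ be nonnegative and nondecreasing, and let $N\ge1$.*

*(i) For every such $\boldsymbol p$,*
$$\sum_m\alpha_mx_m\le p_1x_N+3\|\boldsymbol p\|_2\Big(\sum_{m\ge N}\frac{x_m^2}{m^2}\Big)^{1/2}.$$
*In particular, $\sum_m\alpha_mx_m\le4\|\boldsymbol p\|_2(\sum_mx_m^2/m^2)^{1/2}$.*

*(ii) For each $N'\ge N$, there is such a $\boldsymbol p$, with finite support, $\|\boldsymbol p\|_2\le1$ and $p_1\le N^{-1/2}$, for which*
$$\sum_m\alpha_mx_m=\frac12\Big(\sum_{m=N}^{N'}\frac{x_m^2}{m^2}\Big)^{1/2}.$$

*Proof.* (i) Put $N_j:=2^jN$. The left side is at most $p_1x_N+\sum_{j\ge0}p_{N_j}x_{N_{j+1}}$. By monotonicity,
$$\sum_jN_jp_{N_j}^2\le2\|\boldsymbol p\|_2^2,\qquad\frac{x_M^2}M\le2\sum_{M\le m<2M}\frac{x_m^2}{m^2}.$$
The Cauchy–Schwarz inequality finishes the proof.

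(ii) Let $\sigma$ be the square root in the statement, which we may assume positive. Put $y_m:=x_m/(2\sigma m)$ for $N\le m\le N'$, and $y_m:=0$ otherwise. Take $p_i:=\sum_{m\ge i}y_m/m$. Then $\sum_m\alpha_mx_m=\sigma/2$. The dual Hardy inequality gives $\|\boldsymbol p\|_2\le2\|\boldsymbol y\|_2=1$. Finally, $p_1\le\frac12(\sum_{m\ge N}m^{-2})^{1/2}\le N^{-1/2}$. □

For $h\in L^2(P)$, let $h^*$ be the decreasing rearrangement of $|h|$ on $(0,\infty)$, and let $\bar h(u):=u^{-1}\int_0^uh^*$. The function $\bar h$ is nonincreasing. For $u,a>0$,
$$\bar h(u)\le\frac{\|h\|_{P,2}}{\sqrt u},\qquad P\big(|h|-\bar h(u)\big)_+\le u\bar h(u),\qquad\sum_{m\ge1}\frac{\bar h(a/m)^2}{m^2}\le\frac{8\|h\|_{P,2}^2}{a}. \tag{7}$$
The first bound is the Cauchy–Schwarz inequality. The second holds because $\bar h(u)\ge h^*(u)$. The third follows from Hardy's inequality $\int\bar h^2\le4\|h\|_{P,2}^2$, since $[a/(m+1),a/m]$ has length at least $a/(2m^2)$.

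**Proof of Theorem 1.** By monotone convergence, we may assume that $\mathcal F$ is finite. By symmetry and homogeneity, we may assume that $\boldsymbol p$ is nonnegative and nonincreasing, with $\|\boldsymbol p\|_2=1$. Write $w:=w(\mathcal F)$.

*Step 1: A decomposition that does not depend on the weights.* The majorizing measure theorem (Talagrand (2021, Chapter 2)) provides a chain $(\mathcal A_k)$ of $\mathcal F$ with
$$\max_f\sum_k2^{k/2}\operatorname{diam}_{L^2(P)}A_k(f)\le Lw .$$
We may take its cells to be singletons for large $k$. Choose a point in each cell, and let $\pi_kf$ be the point chosen in $A_k(f)$. Put $D_{k,f}:=\pi_{k+1}f-\pi_kf$ and $f_0:=\pi_0f$. Then $f-f_0=\sum_kD_{k,f}$, this sum is finite, and
$$\max_f\sum_k2^{k/2}\|D_{k,f}\|_{P,2}\le Lw. \tag{8}$$

Let $[x]_\theta:=\max(-\theta,\min(x,\theta))$. Define
$$\theta_{i,k}(f):=\overline{D_{k,f}}\,(2^k/i),\qquad v_f(i):=\sum_k\big[D_{k,f}(Y_i)\big]_{\theta_{i,k}(f)},\qquad r_f(i):=f(Y_i)-f_0(Y_i)-v_f(i).$$
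The levels $\theta_{i,k}(f)$ are nondecreasing in $i$. The $k$-th term of $v_f$ depends on $f$ only through $A_{k+1}(f)$. We write $v_f^m$ and $r_f^m$ for the vectors formed by the first $m$ coordinates.

*Step 2: Three estimates.* We claim that, for every selection $\hat f$,
$$\mathbb E\max_f\Big|\sum_i\epsilon_ip_iv_f(i)\Big|\le Lw, \tag{9}$$
$$\max_f\sum_ip_i\,\mathbb E|r_f(i)|\le Lw, \tag{10}$$
$$\sum_m\alpha_mJ(v_{\hat f}^m)\le Lw. \tag{11}$$

For (9), note that $p_i\le i^{-1/2}$. By (7), $p_i\theta_{i,k}(f)\le2^{-k/2}\|D_{k,f}\|_{P,2}$. The variables $\epsilon_ip_i[D_{k,f}(Y_i)]_{\theta_{i,k}(f)}$ are independent and centered, with total variance at most $\|D_{k,f}\|_{P,2}^2$. For $x\ge6$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_i\epsilon_ip_i[D_{k,f}(Y_i)]_{\theta_{i,k}(f)}\Big|>x2^{k/2}\|D_{k,f}\|_{P,2}\Big)\le2e^{-x2^k}.$$
At level $k$ there are at most $4^{2^k}$ such sums. Outside an event of probability at most $Le^{-x}$, all these bounds therefore hold together. Using (8) and integrating in $x$ proves (9).

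For (10), the second bound in (7) gives
$$\mathbb E|r_f(i)|\le\sum_kP\big(|D_{k,f}|-\theta_{i,k}(f)\big)_+\le\frac{\Theta_i(f)}{i},\qquad\text{where }\ \Theta_i(f):=\sum_k2^k\theta_{i,k}(f).$$
By Minkowski's inequality, the third bound in (7), and (8),
$$\max_f\Big(\sum_i\frac{\Theta_i(f)^2}{i^2}\Big)^{1/2}\le\sqrt8\,\max_f\sum_k2^{k/2}\|D_{k,f}\|_{P,2}\le Lw. \tag{12}$$
The Cauchy–Schwarz inequality now gives (10).

For (11), fix $m$ and put $x_m:=(\mathbb E\Theta_m(\hat f)^2)^{1/2}$. For $s>0$, let $\kappa=\kappa(s)$ be the first $k\ge0$ such that $\sum_{l\ge k}\theta_{m,l}(\hat f)\le s$. Describe $v_{\hat f}^m$ by the sum of its terms of index less than $\kappa$. No coordinate has an error exceeding $s$, and the description is a function of $\mathbf Y$ and of $(\kappa,A_\kappa(\hat f))$.

Let $q(s):=\mathbb P(\kappa\ge1)$. The entropy of the indicator of $\{\kappa\ge1\}$ is at most $q\log(e/q)\le2q^{3/4}$. Applying Lemma 4.1(iv) conditionally on this event, we get
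$$R(v_{\hat f}^m,s)\le2q(s)^{3/4}+\mathbb E\big(2^{\kappa+1}\mathbb 1_{\{\kappa\ge1\}}\big).$$
Since $q(s)\le\mathbb P(\Theta_m(\hat f)>s)\le\min(1,x_m^2/s^2)$, the first term has integral at most $6x_m$. For $k\ge1$, the set $\{s:\kappa(s)=k\}$ has length $\theta_{m,k-1}(\hat f)$. The second term therefore has integral $4\,\mathbb E\Theta_m(\hat f)\le4x_m$.

Thus $J(v_{\hat f}^m)\le10x_m$. The sequence $(x_m)$ is nondecreasing, and $\sum_mx_m^2/m^2\le Lw^2$ by (12). Lemma 4.3(i) yields (11).

*Step 3: The remainder.* Put
$$Q:=\mathbb E\max_f\sum_ip_i|r_f(i)|,\qquad Q':=\mathbb E\max_f\sum_i\epsilon_ip_i|r_f(i)| .$$
Both are finite, because $\mathcal F$ is finite. Since $r_f(i)$ is a function of $Y_i$ alone, symmetrization and (10) give
$$Q\le Lw+2Q'. \tag{13}$$

To prove the first inequality of the theorem, let $\hat f$ attain the maximum in $Q'$. This is a selection. By Lemma 4.1(ii) and (iii),
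$$J(|r_{\hat f}^m|)\le2J_m(\hat f)+2J(v_{\hat f}^m).$$
Lemma 4.2 and (11) then give
$$Q'=\sum_m\alpha_m\,\mathbb E\sum_{i\le m}\epsilon_i|r_{\hat f}(i)|\le\frac Q4+L\big(\mathcal J(\boldsymbol p)+w\big).$$
Substituting in (13) and absorbing $Q/2$ into the left side, we get $Q\le L(\mathcal J(\boldsymbol p)+w)$. Since $S(\boldsymbol p)\le Lw+Q$ by (9), the first inequality follows.

For the second inequality, the contraction principle (Ledoux and Talagrand (1991, §4.2)) and (9) give
$$Q'\le\mathbb E\max_f\sum_i\epsilon_ip_ir_f(i)\le S(\boldsymbol p)+Lw .$$
Hence $Q\le2S(\boldsymbol p)+Lw$ by (13). For any selection $\hat f$, Lemma 4.1 and (11) show that
$$\sum_m\alpha_mJ_m(\hat f)\le2\sum_m\alpha_mJ(v_{\hat f}^m)+2\sum_m\alpha_m\,\mathbb E\|r_{\hat f}^m\|_1\le Lw+2Q .$$
Taking the supremum over $\hat f$ completes the proof. □

**Proof of Theorem 2.** Both assertions include pregaussianity, so we assume it. Since $\sup_f|Pf|<\infty$, the class is then totally bounded in $L^2(P)$. Moreover $w(\mathcal F_\delta)\to0$ as $\delta\to0$, with $\mathcal F_\delta$ as in §3.1. Below, $\|\boldsymbol p\|_2=1$.

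*Step 1: Localization.* Put $x_m:=\mathbb E\max_{i\le m}F(Y_i)$ and $\mu(\boldsymbol p):=\sum_m(p_m^*-p_{m+1}^*)x_m$. By (7),
$$x_m\le\bar F(1/m)+mP\big(F-\bar F(1/m)\big)_+\le2\bar F(1/m),$$
and so $\sum_mx_m^2/m^2<\infty$. Lemma 4.3(i) therefore gives $\mu(\boldsymbol\beta_n)\to_{\mathbb P}0$. We also have $\mathbb E\max_i|p_i|F(Y_i)\le\mu(\boldsymbol p)$.

Let $\mathcal N\subset\mathcal F$ be a finite $\delta$-net. A selection in $\mathcal N$ can be described by $0$ when $\max_{i\le m}F(Y_i)\le s$, and exactly otherwise. Its profile is thus at most $x_m\log\#\mathcal N$.

A selection in $\mathcal F_\delta$ is a difference of two selections in $\mathcal F$. A selection in $\mathcal F$ is the sum of one in $\mathcal N$ and one in $\mathcal F_\delta$. Lemma 4.1 therefore gives
$$\mathcal J(\boldsymbol p,\mathcal F_\delta)\le4\mathcal J(\boldsymbol p),\qquad\mathcal J(\boldsymbol p)\le2\mathcal J(\boldsymbol p,\mathcal F_\delta)+2\mu(\boldsymbol p)\log\#\mathcal N. \tag{14}$$
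The usual symmetrization inequalities read
$$\mathbb E\|G_{\boldsymbol p}\|_{\mathcal F_\delta}\le2S(\boldsymbol p,\mathcal F_\delta),\qquad S(\boldsymbol p,\mathcal F_\delta)\le2\,\mathbb E\|G_{\boldsymbol p}\|_{\mathcal F_\delta}+\delta. \tag{15}$$

*Step 2: Sufficiency.* The marginals of $G_n$ converge by Lindeberg's theorem, applied conditionally on $\boldsymbol\beta_n$. By (14), (15) and Theorem 1 applied to $\mathcal F_\delta$,
$$\mathbb E\big(\|G_n\|_{\mathcal F_\delta}\,\big|\,\boldsymbol\beta_n\big)\le L\big(w(\mathcal F_\delta)+\mathcal J(\boldsymbol\beta_n)\big).$$
If $\mathcal J(\boldsymbol\beta_n)\to_{\mathbb P}0$, this gives asymptotic equicontinuity, and hence convergence (Van der Vaart and Wellner (1996, §1.5)).

*Step 3: Necessity.* Apply the Hoffmann-Jørgensen inequality (Ledoux and Talagrand (1991, Proposition 6.8)) to $G_{\boldsymbol p}$ minus an independent copy. It provides a universal $c>0$ such that
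$$\mathbb P\big(\|G_{\boldsymbol p}\|_{\mathcal F_\delta}>\varepsilon\big)\le c\quad\Longrightarrow\quad\mathbb E\|G_{\boldsymbol p}\|_{\mathcal F_\delta}\le L\big(\varepsilon+\mu(\boldsymbol p)\big). \tag{16}$$

Suppose that $G_n\to_{\mathcal L}\mathbb G_P$, and fix $\varepsilon>0$. By asymptotic equicontinuity, we can choose $\delta\le\varepsilon$ such that $w(\mathcal F_\delta)\le\varepsilon$ and $\mathbb P(\|G_n\|_{\mathcal F_\delta}>\varepsilon)\le c\varepsilon$ for all large $n$. By Markov's inequality, the premise of (16) then holds at $\boldsymbol p=\boldsymbol\beta_n$ with probability at least $1-\varepsilon$. On that event, (15), Theorem 1 and (14) give
$$\mathcal J(\boldsymbol\beta_n)\le L\varepsilon+(L+2\log\#\mathcal N)\,\mu(\boldsymbol\beta_n).$$
Since $\mu(\boldsymbol\beta_n)\to_{\mathbb P}0$ and $\varepsilon$ is arbitrary, $\mathcal J(\boldsymbol\beta_n)\to_{\mathbb P}0$. □

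**Proof of Theorem 3.** For $\eta>0$, put
$$\omega(\eta):=\sup\big\{\mathcal J(\boldsymbol p):\ \boldsymbol p\in\ell^1,\ \|\boldsymbol p\|_2\le1,\ \|\boldsymbol p\|_\infty\le\eta\big\}.$$
Raising finitely many $|p_i|$, without exceeding $\eta$, we can reach $\|\boldsymbol p\|_2=1$ without decreasing $\mathcal J$. The following three properties are therefore equivalent:

- $\omega(\eta)\to0$ as $\eta\to0$;
- $\mathcal J(\boldsymbol p_n)\to0$ for all deterministic admissible sequences;
- $\mathcal J(\boldsymbol\beta_n)\to_{\mathbb P}0$ for all admissible sequences.

By Theorem 2, $\mathcal F$ is Donsker under all weights exactly when it is pregaussian and these properties hold.

Now apply both parts of Lemma 4.3 to $x_m=J_m(\hat f)$, and recall that $J_N(\hat f)\le N\,PF$. Taking suprema over $\hat f$ and $N'$, we obtain
$$\tfrac12\sqrt{\Lambda_N}\le\omega(N^{-1/2}),\qquad\omega(\eta)\le\eta N\,PF+3\sqrt{\Lambda_N}$$
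for all $N\ge1$ and $\eta>0$. Hence $\omega(\eta)\to0$ if and only if $\Lambda_N\to0$. □

## References

Asadi, A. R., Abbe, E., Verdú, S., 2018. Chaining mutual information and tightening generalization bounds. Adv. Neural Inf. Process. Syst. 31.

Bednorz, W., Martynek, R., 2022. The suprema of infinitely divisible processes. Ann. Probab. 50.

Fernique, X., 1975. Régularité des trajectoires des fonctions aléatoires gaussiennes. Lecture Notes in Math. 480. Springer, pp. 1–96.

Giné, E., Zinn, J., 1984. Some limit theorems for empirical processes. Ann. Probab. 12, 929–989.

Han, Q., Wellner, J. A., 2019. Convergence rates of least squares regression estimators with heavy-tailed errors. Ann. Statist. 47, 2286–2319.

Ledoux, M., Talagrand, M., 1986. Conditions d'intégrabilité pour les multiplicateurs dans le TLC banachique. Ann. Probab. 14, 916–921.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

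Liu, J., 2025. Simple and sharp generalization bounds via lifting. Preprint.

Mendelson, S., Zinn, J., 2006. Modified empirical CLT's under only pre-Gaussian conditions. In: High Dimensional Probability. IMS Lecture Notes Monogr. Ser. 51, pp. 173–184.

Russo, D., Zou, J., 2016. Controlling bias in adaptive data analysis using information theory. Proc. 19th AISTATS.

Sawyer, E., 1990. Boundedness of classical operators on classical Lorentz spaces. Studia Math. 96, 145–158.

Talagrand, M., 1987. Donsker classes and random geometry. Ann. Probab. 15, 1327–1338.

Talagrand, M., 1988. Donsker classes of sets. Probab. Theory Related Fields 78, 169–191.

Talagrand, M., 1994. The supremum of some canonical processes. Amer. J. Math. 116, 283–325.

Talagrand, M., 2021. Upper and Lower Bounds for Stochastic Processes, 2nd ed. Springer.

Van der Vaart, A., Wellner, J., 1996. Weak Convergence and Empirical Processes. Springer.

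Varron, D., 2014. Donsker and Glivenko-Cantelli theorems for a class of processes generalizing the empirical process. Electron. J. Stat. 8, 2296–2320.

Varron, D., 2016. On the bracketing entropy condition and generalized empirical measures. arXiv:1609.07942.
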